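# The Exact Almost-Sure Step-Size Limit of Long Filtered-Error and Filtered-x LMS Filters for Inputs with a Noise Floor

Claude

*Autonomous unpublished manuscript*

*Abstract*—Small-gain arguments give sufficient conditions for the stability of adaptive filters whose error passes through a linear path. This paper proves a converse for typical inputs. The setting is the real filtered-x LMS algorithm with $M$ taps, step size $\alpha/M$, a fixed FIR error path, and a fixed FIR model of that path. The input is stationary and ergodic, has concentrated sample correlations, and contains an independent white Gaussian component of arbitrarily small power. When the phase error of the model is below $90^\circ$, an explicit number $\alpha_*$ is shown to be the exact stability limit for long filters. For each $\alpha<\alpha_*$ the noise-free recursion converges almost surely once $M$ is large enough, and for each $\alpha>\alpha_*$ it is almost surely exponentially unstable. Neither independence of the regressors nor slow adaptation is assumed.

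For filtered-error LMS, the limit is the small-gain bound of Rupp and Sayed, whatever the input spectrum. For filtered-x LMS with an exact model and white input, it is set by the peak power gain of the error path rather than by its average.

## I. INTRODUCTION

In active noise control and related applications, an adaptive filter observes its error only through a secondary path. The filtered-error LMS (FELMS) algorithm uses this filtered error as it is. The filtered-x LMS (FxLMS) algorithm also passes the regressor through a model of the path. In both cases, the basic design question is how large the step size can be.

Rupp and Sayed [1] represented FELMS as a lossless system in feedback with a filter determined by the path $F$. For a normalized step size $\alpha$ and slowly varying input energy, the small gain theorem led them to the condition

$$\max_\omega|1-\alpha F(e^{j\omega})|<1. \tag{1}$$

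Because (1) protects against all such inputs, one expects it to be conservative for any particular broadband input. Indeed, the white-input experiments in [1] use $\alpha=0.3$ on a path for which (1) allows only about $0.17$. Averaging theory likewise gives conditions that depend on the input spectrum and can be much weaker than (1) [10].

We show that, for a constant step size and a broad class of inputs, this conservatism disappears as the filter grows. We also find the corresponding exact limit for FxLMS.

### A. Earlier Step-Size Limits

The $90^\circ$ rule for the modeling error goes back to the slow-adaptation analysis of Morgan [3]. Step-size bounds for broadband FxLMS have been derived from moment models that rest on independence or related approximations [4]–[6]. For long filters there are Butterweck's wave model of LMS [7] and the statistical-mechanical theory of Miyoshi and Kajikawa [8]. The latter predicts an FxLMS step-size limit from macroscopic equations under a self-averaging hypothesis.

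Two works are especially close. In [2], Rupp and Sayed put FxLMS in filtered-error form and obtained a frequency-domain design rule by averaging the coefficients of the resulting error filter. The convergence half of our theorem can be read as a rigorous version of that idea for colored inputs and imperfect models. Fraanje, Verhaegen, and Elliott [9] used Toeplitz pseudospectra to connect failure of the phase condition with critical behavior of the averaged dynamics of long filters.

To our knowledge, no earlier work proves matching convergence and divergence conditions for the actual recursion with a general FIR path and a broadband input.

### B. A Converse to the Small-Gain Condition

The main task is to prove divergence. We weight the energy relation by frequency and obtain an indefinite energy that increases on a large subspace. This yields only transient growth, because energy can escape through the ends of the tapped delay line. We then construct short input segments that return the weight error to the growing directions. Finally, we show that a noise floor does the same work at a cost smaller than the growth.

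Several of the ideas are borrowed. Energy relations come from [1], weighted versions appear in [11], and indefinite instability functions are due to Chetaev. Noise has been used to join expanding blocks of a matrix product in [12] and [13], where the matrices themselves are perturbed. Here only one new scalar enters per step, and the estimates must hold as the dimension grows.

### C. Notation

Regressors are rows, and other vectors are columns. The singular values of $B$ are $s_1(B)\ge s_2(B)\ge\cdots$. The matrix of its $k\times k$ minors is $\Lambda^kB$, so that $\|\Lambda^kB\|=s_1\cdots s_k$. The quantity

$$\Phi(B)=\prod_k\max\{1,s_k(B)\}=\max_{k\ge0}\|\Lambda^kB\|$$

is submultiplicative and does not increase on passing to a submatrix. For a finitely supported sequence $a$, we write

$$\langle\psi\rangle_a=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(\omega)\Big|\sum_i a(i)e^{-j\omega i}\Big|^2d\omega .$$

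Positive constants $c,C$ may change from line to line. They may depend on the filters, on $\alpha$, and on the input law, but not on $M$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(M^{-k})$ for every $k$. In all proofs, $M$ is sufficiently large.

## II. THE ALGORITHM AND ITS STABILITY LIMIT

Let the error path and its model be the real FIR filters

$$F(\omega)=\sum_{k=0}^pf_ke^{-jk\omega},\qquad G(\omega)=\sum_{k=0}^qg_ke^{-jk\omega},\qquad f_pg_q\ne0 .$$

With $u_i=[u(i),\dots,u(i-M+1)]$ and $d(i)=u_iw^o+v(i)$, the FxLMS update is

$$\hat w_i=\hat w_{i-1}+\frac{\alpha}{M}\,G[u_i]^T\,F[d(i)-u_i\hat w_{i-1}],\qquad\alpha>0 .$$

FELMS is the case $G=1$. Put $x(i)=u(i)/\sqrt M$, $x_i=u_i/\sqrt M$, and $y_i=G[x_i]$. When $v=0$, the weight error $w_i=w^o-\hat w_i$ obeys

$$a(i)=x_iw_{i-1},\qquad e(i)=F[a(i)],\qquad w_i=w_{i-1}-\alpha y_i^Te(i). \tag{2}$$

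For arbitrary $v$, the difference between two runs on the same data also obeys (2).

The state $z_i=\mathrm{col}\{w_i,a(i),\dots,a(i-p+1)\}$ satisfies $z_i=A_iz_{i-1}$. The matrix $A_i-I$ has rank at most $p+1$, and its entries have degree at most two in the input samples.

### A. The Input

Let $r_k=\mathrm E\,u(i)u(i-k)$. We make two assumptions.

- **A1 (noise floor).** $u=u^\circ+\sigma\xi$ with $\sigma>0$. The process $u^\circ$ is real, stationary, ergodic, and has finite moments of all orders. The process $\xi$ is i.i.d. standard Gaussian and independent of $u^\circ$.
- **A2 (concentration).** There is $\delta\in(0,1/2)$ such that, for each fixed $k$, w.o.p.
$$\Big|\frac1M\sum_{i=1}^Mu(i)u(i-k)-r_k\Big|\le M^{-\delta}.$$

These hold for every stationary Gaussian input whose spectral density is bounded above and away from zero. They also hold when $u^\circ$ is a finite moving average of i.i.d. variables with all moments, or a periodic signal with a uniformly random time origin.

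By the Furstenberg–Kesten theorem [15], almost surely

$$\lambda_M:=\lim_{n\to\infty}\frac1n\log\|A_n\cdots A_1\|=\lim_{n\to\infty}\frac1n\mathrm E\log\|A_n\cdots A_1\|, \tag{3}$$

and the last limit is also the infimum over $n$. If $\lambda_M<0$, all solutions of (2) decay exponentially. If $\lambda_M>0$, then by Oseledets' theorem [15] all initial states outside a proper random subspace give exponentially growing solutions.

### B. The Main Result

Define

$$Q_l=\sum_{k=l}^q\sum_{n=0}^qg_kg_nr_{l+n-k},\qquad Q(\omega)=Q_0+2\sum_{l=1}^qQ_l\cos l\omega,$$

$$\Psi_\alpha(\omega)=2\,\mathrm{Re}\big[F(\omega)\overline{G(\omega)}\big]-\alpha|F(\omega)|^2Q(\omega). \tag{4}$$

The *phase condition* is $\Psi_0(\omega)>0$ for all $\omega$. It says that $F$ and $G$ do not vanish and that their phases differ by less than $90^\circ$.

**Theorem 1:** Assume A1 and A2, and fix $F$, $G$, and $\alpha>0$.

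a) If the phase condition holds and $\min_\omega\Psi_\alpha>0$, then $\lambda_M<0$ for all large $M$.

b) If $\min_\omega\Psi_\alpha<0$, then there is $c>0$ such that $\lambda_M\ge c/M$ for all large $M$.

In particular, under the phase condition, long filters are almost surely stable for $\alpha<\alpha_*$ and almost surely unstable for $\alpha>\alpha_*$, where

$$\boxed{\ \frac1{\alpha_*}=\max_\omega\frac{|F(\omega)|^2\,Q(\omega)}{2\,\mathrm{Re}\big[F(\omega)\overline{G(\omega)}\big]}\ } \tag{5}$$

The maximum is positive because the mean of $Q$ is $Q_0=\mathrm E\,(G[u(i)])^2>0$. The limit depends on the input only through $r_0,\dots,r_q$. Part a) is proved in Section III and part b) in Section IV.

## III. A FREQUENCY-WEIGHTED ENERGY RELATION

### A. The Local Relation

Let $\phi$ be a real, even trigonometric polynomial of degree at most $p+q$, with coefficients $\phi_k$. Let $T_\phi=[\phi_{k-l}]$ be its $M\times M$ Toeplitz matrix. With $\mathrm{sgn}(0)=0$, define

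$$V(w)=w^TT_\phi w,\qquad h=\phi*g,\qquad b_i=y_iT_\phi-\sum_kh_kx_{i-k},$$

$$\kappa_{kl}=\mathrm{sgn}(l)-\mathrm{sgn}(l-k-\tfrac12),\qquad \hat r_k=\sum_ng_nr_{k+n}.$$

The row $b_i$ is an edge effect. It is supported on the first and last $p+q$ taps, and its entries are fixed linear combinations of samples of $x$ at bounded distance from $i$ or $i-M$.

**Lemma 1:** Solutions of (2) satisfy

$$\begin{aligned}V(w_i)-V(w_{i-1})={}&-2\alpha\,e(i)\,(h*a)(i)+\alpha^2\sum_{k,l}h_k\kappa_{kl}\,(x_{i-k}y_{i-l}^T)\,e(i)e(i-l)\\&-\alpha\,e(i)\,b_i(w_{i-1}+w_i).\end{aligned} \tag{6}$$

Suppose that each $x_{i-k}y_{i-l}^T$ is replaced by its mean $\hat r_{l-k}$. Then, for any finitely supported $a$ and $e=f*a$, the first two terms on the right sum over $i$ to $-\alpha\langle\phi\Psi_\alpha\rangle_a$.

*Proof:* The left side equals $-\alpha e(i)\,y_iT_\phi(w_{i-1}+w_i)$. Substitute the definition of $b_i$ and the identity

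$$w_{i-1}+w_i=2w_{i-k-1}-\alpha\sum_l\kappa_{kl}\,y_{i-l}^Te(i-l).$$

This gives (6).

After the replacement, the coefficient of $\alpha^2e(i)e(i-l)$ is

$$\mathrm{sgn}(l)\,(\phi*g*\hat r)_l-(\phi*g*\check r)_l,\qquad\check r_k=\mathrm{sgn}(k-\tfrac12)\,\hat r_k .$$

Only its even part in $l$ survives the sum over $i$. The first term is odd, since $\phi$ and $g*\hat r$ are even. Hence the even part is $\phi$ convolved with the even part for $\phi=1$.

For $k\ge0$, $\kappa_{kl}$ equals $1$ at $l=0$, equals $2$ for $1\le l\le k$, and vanishes otherwise. The even part for $\phi=1$ is therefore $Q_{|l|}$. Parseval's identity completes the proof. ∎

### B. Regular Records and Excitation

Fix $\ell=20(p+q+1)$ and put $\varepsilon=3M^{-\delta}$. A *record* is a finite stretch of the input. It is *regular* if

$$\Big|\sum_{i\in I}\big(x(i)x(i-k)-r_k/M\big)\Big|\le\varepsilon$$

for all $|k|\le\ell$ and all intervals $I$ of length at most $M$ for which the samples involved lie in the record.

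Each such sum is a difference of two sums with lengths in $[M,2M]$. By A2 and a union bound, a record of length polynomial in $M$ is regular w.o.p. On a regular record, also when it is padded with zeros, $\|x_i\|$, $\|y_i\|$, and $\Phi(A_i)$ are at most $C$.

**Lemma 2:** Let $1\le L\le M^2$ be an integer, and let $U$ consist of $LM$ consecutive rows $x_i$. W.o.p., at most $CM/L$ singular values of $U$ lie below $\sigma\sqrt{L/8}$. The constant $C$ does not depend on $L$.

*Proof:* See Appendix A. ∎

### C. Convergence Below the Limit

We now prove Theorem 1a). Let $N=M^{10}$, and suppose that the record on $[-M-q,N]$ is regular. Replace the input after time $N$ by zeros, which does not affect the solution up to time $N$. Let $\rho(i)$ be $(N+M-i)/M$ clipped to $[0,1]$. For $i>q$ and $0\le l\le k\le q$,

$$x_{i-k}y_{i-l}^T=\rho(i)\,\hat r_{l-k}+O(\varepsilon).$$

Start from any state at a time $i_0\in[0,N]$, and set $a(i)=0$ for $i\le i_0-p$. The sequence $a$ then has finite support. Take $\phi=1$, so that $b_i=0$, and sum (6) over $i>i_0+q$. The finitely many initial terms are $O(\|z_{i_0}\|^2)$.

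The functions $\sqrt\rho$ and $\sqrt{1-\rho}$ change by at most $M^{-1/2}\le\varepsilon$ per step. Moving them through a fixed FIR filter in a quadratic form therefore costs $O(\varepsilon)\|a\|^2$. Lemma 1 gives

$$0\le\|w_\infty\|^2\le C\|z_{i_0}\|^2-\alpha\langle\Psi_\alpha\rangle_{\sqrt\rho\,a}-\alpha\langle\Psi_0\rangle_{\sqrt{1-\rho}\,a}+C\varepsilon\|a\|^2 .$$

Both $\Psi_\alpha$ and $\Psi_0$ are bounded below by a positive constant. It follows that

$$\|a\|^2\le C\|z_{i_0}\|^2,\qquad\sup_{i\ge i_0}\|z_i\|^2\le C\|z_{i_0}\|^2. \tag{7}$$

The second bound is obtained from the first by summing absolute values in (6).

Now divide $(0,N]$ into $M^7$ blocks of length $n=M^3$. By Lemma 2 with $L=M^2$, w.o.p. the matrix $U$ of every block satisfies $\|Uw\|\ge\|w\|$ for all $w$. On a block $(i_0,i_0+n]$,

$$x_iw_{i_0}=a(i)+\alpha\sum_{i_0<k<i}(x_iy_k^T)\,e(k), \tag{8}$$

and hence

$$\|z_{i_0}\|^2\le Cn^2\sum_{i_0-p<i\le i_0+n}a(i)^2 .$$

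By (7) at time zero, some block has $\|z_{i_0}\|^2\le CM^6M^{-7}\|z_0\|^2$. Applying (7) again from that block shows that $\|A_N\cdots A_1\|\le1/2$ w.o.p.

The $L^2$ norm of $\log^+\|A_N\cdots A_1\|$ is $O(N)$, so the exceptional event contributes at most $o(1)$ to the expected logarithm. That expectation is therefore negative, and (3) gives $\lambda_M<0$. ∎

## IV. DIVERGENCE ABOVE THE LIMIT

Throughout this section, $\min_\omega\Psi_\alpha<0$.

For a finitely supported normalized input $x=\eta$, let $\mathcal A(\eta)$ be the $M\times M$ map from the initial to the final weight error, starting with zero error memory. It is a polynomial in the samples of $\eta$, and so it is also defined for complex $\eta$, with no conjugation. If inputs are separated by at least $M+\ell$ zeros, their maps multiply.

We use the following fact about a fixed nonzero trigonometric polynomial $\psi$.

**(T)** Its $n\times n$ Toeplitz matrix has at most $C(1+nt^c)$ singular values below $t$. If $\psi$ is real and positive somewhere, then for large $n$ the matrix has at least $cn$ eigenvalues above $c$.

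Indeed, the matrix differs by bounded rank from a circulant with eigenvalues $\psi(2\pi k/n)$, and $\psi$ has finitely many zeros, each of finite order.

From now on, $\phi=-\Psi_\alpha$. By (T), we can fix $\theta>0$ such that $T_\phi$ has at least $12m$ eigenvalues above $c$, where

$$m=\lfloor\theta M\rfloor .$$

Also put $K=\lceil\log^3M\rceil$.

### A. Growth Over One Record

**Lemma 3:** There is a length $N\le CMK$ such that the map $\mathcal A$ of a zero-padded record of $N$ input samples satisfies $s_{6m}(\mathcal A)\ge e^{cK}$ w.o.p.

*Proof:* See Appendix B. ∎

This does not yet imply instability, since the directions amplified by one record could be damped by the next.

### B. Redirecting the Weight Error

Let $\mathbf 1_0,\dots,\mathbf 1_{M-1}$ be the coordinate vectors. Call a tap $b$ *interior* if $\ell\le b<M-\ell$. For such $b$, define

$$\beta_b=\sum_{k,l}g_kf_l\,\mathbf 1_{b+l-k},\qquad\gamma_b=\sum_lf_l\,\mathbf 1_{b-l}.$$

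Let $\Gamma$ have rows $\gamma_b^T$. By (T), $\|\Gamma w\|\ge c\|w\|$ on a subspace of codimension at most $m$. The same holds for the matrix with rows $\beta_b^T$.

**Lemma 4:** Let $Y\in\mathbb C^{M\times m}$, and let $P_E$ be the orthogonal projection onto a subspace $E\subset\mathbb C^M$ of dimension $5m$. There is a complex input $\eta$, of length at most $CM\log M$ and amplitude at most $C$, such that

$$\|\Lambda^m(P_E\,\mathcal A(\eta)Y)\|\ge e^{-CM}\|\Lambda^m(\Gamma Y)\| .$$

The constants do not depend on $Y$ or $E$.

*Proof:* See Appendix C. ∎

The actual input never equals $\eta$. However, a polynomial that is large at one point cannot be too small at a Gaussian point.

**Lemma 5:** Let $P$ be a matrix polynomial of degree at most $d\ge1$ in $n$ variables. Let $\zeta\in\mathbb C^n$ satisfy $P(\zeta)\ne0$, and let $\xi$ be standard Gaussian in $\mathbb R^n$. Then the positive part of $\log\|P(\zeta)\|-\log\|P(\xi)\|$ has $L^2$ norm at most $Cd\log(2+n+d+\|\zeta\|)$, with $C$ absolute.

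*Proof:* See Appendix D. ∎

### C. Proof of Theorem 1b)

For a record as in Lemma 3, let $\chi=\log s_{5m}(\Gamma\mathcal A)$. Since $s_{5m}(\Gamma\mathcal A)\ge c\,s_{6m}(\mathcal A)$, we have $\chi\ge cK$ w.o.p. To control the exceptional event, use

$$\chi\ge\log\|\Lambda^{5m}(\Gamma\mathcal A)\|-\log\Phi(\Gamma\mathcal A).$$

Condition on $u^\circ$ and apply Lemma 5 at the noise value that cancels the record. There $\mathcal A=I$ and $\|\Lambda^{5m}\Gamma\|\ge e^{-CM}$. Also,

$$\log\Phi(\Gamma\mathcal A)\le CM+C\sum_{i=1}^{N+M+\ell}\big(1+\|x_i\|^2+\|y_i\|^2\big).$$

Thus the negative part of $\chi$ has $L^2$ norm at most $M^C$, and the Cauchy–Schwarz inequality gives

$$\mathrm E\chi\ge cK. \tag{9}$$

Divide the input into $n+1$ gaps alternating with $n$ records of length $N$. Each gap has a fixed length $N'=O(M\log M)$, enough to hold an input from Lemma 4 with $M+\ell$ zeros on each side. Let $\Pi_n$ be the product of the matrices $A_i$ that starts $M+\ell$ steps into the first gap and ends with the last gap. It depends only on samples in these gaps and records.

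Condition on $u^\circ$ and on the noise in the records. This fixes the zero-padded record maps $\mathcal A^{(k)}$ and their values $\chi_k$. Let $E_k$ be spanned by the first $5m$ right singular vectors of $\Gamma\mathcal A^{(k)}$.

Start from a fixed $Y_0$ with $\|\Lambda^m(\Gamma Y_0)\|=1$. Choose $\eta_k$ by applying Lemma 4 to $Y_{k-1}$ and $E_k$, and set $Y_k=\mathcal A^{(k)}\mathcal A(\eta_k)Y_{k-1}$. Then

$$\|\Lambda^m(\Gamma Y_k)\|\ge e^{m\chi_k-CM}\|\Lambda^m(\Gamma Y_{k-1})\| .$$

Suppose that gap $k$ contained $\eta_k$, padded with zeros, and that the last gap contained only zeros. We would then have

$$\log\|\Lambda^m\Pi_n\|\ge\sum_{k=1}^n(m\chi_k-CM)-C_M, \tag{10}$$

where $C_M$ does not depend on $n$.

Under the conditioning, the noise vectors in the gaps are independent and standard Gaussian. Restore them one gap at a time, applying Lemma 5 to $P=\Lambda^m\Pi_n$ at the point $\zeta=(\sqrt M\eta_k-u^\circ)/\sigma$, with $\eta_{n+1}=0$.

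Because $A_i-I$ has rank at most $p+1$, every minor of $A_i$ has degree at most $2(p+1)$, *regardless of its order*. The degree of $P$ in the samples of one gap is therefore $O(N')$. After averaging over $u^\circ$, each gap costs at most $CN'\log M\le CM\log^2M$. From (9) and (10),

$$m\,\mathrm E\log\|\Pi_n\|\ge\mathrm E\log\|\Lambda^m\Pi_n\|\ge n\,(c\,mK-CM\log^2M)-C_M .$$

The gain $mK$ is of order $M\log^3M$ and dominates the cost. Letting $n\to\infty$ in (3), we obtain

$$\lambda_M\ge\frac{cK}{N+N'}\ge\frac cM.\qquad∎$$

## V. SPECIAL CASES

All statements in this section assume A1 and A2 and refer to sufficiently long filters.

### A. The Filtered-Error LMS Algorithm

For $G=1$ we have $Q=r_0$ and

$$\alpha r_0\Psi_\alpha=1-|1-\alpha r_0F|^2 .$$

Thus FELMS is stable if $\max_\omega|1-\alpha r_0F|<1$ and unstable if this maximum exceeds one. With $\alpha r_0$ as the normalized step size, condition (1) is exact for each individual input in our class, apart from the case of equality. If $\mathrm{Re}\,F<0$ at any frequency, every fixed $\alpha>0$ is unstable, however little input power lies near that frequency.

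For the path $1-1.2z^{-1}+0.72z^{-2}$ of [1],

$$\alpha_*r_0=2\min_\omega\mathrm{Re}(1/F)\approx0.171 .$$

The constant-step counterpart of the white Gaussian experiment in [1], with $\alpha r_0=0.3$, must therefore diverge once the filter is long enough.

### B. The Filtered-x LMS Algorithm

Let $G=F$, with no zeros on the unit circle. Then

$$\alpha_*=\frac2{\max_\omega Q(\omega)} .$$

The slow-adaptation bound $2/\|F[u_i]\|^2$ on the step size in [1, Sec. V-A] corresponds to $\alpha<2/Q_0$. It overestimates the limit by exactly the peak-to-mean ratio of $Q$.

For white input, $Q=r_0|G|^2$. With an exact model, the critical step size is

$$\frac{\alpha_*}M=\frac2{Mr_0\max_\omega|F(\omega)|^2}.$$

With an arbitrary model, stability is decided by whether $\max_\omega|1-\alpha r_0F\overline G|$ is below or above one.

### C. The Delayed LMS Algorithm

If $F$ and $G$ are both a delay of $\Delta$ samples, then $Q_l=r_l$ and

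$$\alpha_*=\frac2{\max_\omega\sum_{|l|\le\Delta}r_l\cos l\omega}.$$

When $r_1,\dots,r_\Delta\ge0$, the denominator is $r_0+2(r_1+\dots+r_\Delta)$.

## VI. CONCLUDING REMARKS

For long filters with inputs satisfying A1 and A2, a frequency at which the energy balance fails is enough to destabilize the algorithm. Under the phase condition, this gives the exact limit (5).

The theorem concerns almost-sure stability, and mean-square stability may require a smaller step size. The filters $F$ and $G$ stay fixed as $M$ grows, and the proof gives no practical estimate of the length at which the limit takes over. Normalized updates are not treated. Two cases remain undecided: the boundary $\min\Psi_\alpha=0$, and the case in which $\Psi_\alpha>0$ although the phase condition fails. The latter cannot occur when $Q\ge0$, and hence not for FELMS or for white inputs.

## APPENDIX A
## PROOF OF LEMMA 2

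Since $u^\circ=u-\sigma\xi$, the energy of $u^\circ$ over the samples involved is at most $CLM$ w.o.p. Condition on such a $u^\circ$. The conditional mean of $U^TU$ is at least $\sigma^2LI$, and each entry has conditional variance at most $CL/M$. The expected squared Frobenius distance of $U^TU$ from its mean is therefore at most $CLM$.

Put $t=\sigma\sqrt{L/2}$. The expected number of singular values below $t$ is at most $CLM/t^4$. Hence

$$D=\Big(\sum_k\max\{t-s_k(U),0\}^2\Big)^{1/2}$$

satisfies $\mathrm ED^2\le CM$.

Each sample occurs at most $M$ times in $U$, with weight $M^{-1/2}$. The vector of singular values is 1-Lipschitz in the Frobenius norm, so $D$ is $\sigma$-Lipschitz in $\xi$. Gaussian concentration gives $D\le C\sqrt M$ w.o.p. At most $4D^2/t^2\le CM/L$ singular values then lie below $t/2$. ∎

## APPENDIX B
## PROOF OF LEMMA 3

Fix $L$ so large that the count in Lemma 2 is at most $m/3$. Put $n_k=M+2\ell+kLM$ for $0\le k\le K$, and let the record occupy $[1,N]$ with $N=n_K+2\ell$. W.o.p., the record is regular and the conclusion of Lemma 2 holds on every block $(n_k,n_{k+1}]$. We work on this event.

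*1) A subspace on which $V$ increases.* Start (2) at time $n_0$ with zero error memory. Take $w_{n_0}$ in the span of the eigenvectors of $T_\phi$ with eigenvalues above $c$. Let $a_k$ be the restriction of $a$ to block $k$. Divide each block into $O(1/\varepsilon)$ segments of at most $\varepsilon M$ steps. Impose the following linear constraints on $w_{n_0}$, for every block:

- i) The first and last $\ell$ entries of $a_k$ vanish.
- ii) The first and last $p+q$ taps of the weight error vanish at the start of every segment.
- iii) $a_k$ is orthogonal to those eigenvectors of the $LM\times LM$ Toeplitz matrix of $\Psi_\alpha^2$ whose eigenvalues are below $\sqrt\varepsilon$.

By (T), there are $O(K(1/\varepsilon+M\varepsilon^c))=o(M)$ constraints. They leave a subspace $\mathcal W$ of dimension at least $11m$.

Consider a segment $I$. By regularity, the energy of $x$ over any $O(\varepsilon M)$ consecutive samples is $O(\varepsilon)$. Constraint ii) and the Cauchy–Schwarz inequality show that the edge taps remain at most $C\sqrt\varepsilon\,\|e\|_I$ in magnitude. Likewise,

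$$\sum_{i\in I}|e(i)|\,\|b_i\|\le C\sqrt\varepsilon\,\|e\|_I .$$

The last term of (6) therefore sums to $O(\varepsilon)\|a_k\|^2$ over block $k$.

By i), no term of (6) couples different blocks. Write $V_k=V(w_{n_k})$, regarded as a quadratic form on $\mathcal W$. Lemma 1 with $\phi=-\Psi_\alpha$, followed by iii), gives

$$V_{k+1}-V_k\ge\alpha\langle\Psi_\alpha^2\rangle_{a_k}-C\varepsilon\|a_k\|^2\ge\frac\alpha2\langle\Psi_\alpha^2\rangle_{a_k}. \tag{11}$$

In particular, every $V_k$ is positive definite.

*2) Geometric growth.* On block $k$, write (8) as $Uw_{n_k}=Xa_k$. We claim that $\Phi(X)\le e^{CM}$. The output $o=Xa$ can be computed from the registers $(\nu,a,o)=(0,a,0)$ by performing, for each $i$ in the block,

$$o(i)\leftarrow o(i)+a(i)+x_i\nu,\qquad\nu\leftarrow\nu+\alpha y_i^T(f*a)(i).$$

Each of these $2LM$ operations is the identity plus a bounded matrix of rank one, and $X$ is a submatrix of their product. This proves the claim. In particular, at most $m/3$ singular values of $X$ exceed a suitable constant.

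By Lemma 2, this claim, and (T), respectively, each of the inequalities

$$\|Uw_{n_k}\|\ge c\|w_{n_k}\|,\qquad\|Xa_k\|\le C\|a_k\|,\qquad\langle\Psi_\alpha^2\rangle_{a_k}\ge c\|a_k\|^2$$

holds after imposing at most $m/3$ further linear constraints. Since $V_k\le C\|w_{n_k}\|^2$, (11) gives $V_{k+1}\ge(1+c)V_k$ on a subspace of codimension at most $m$ in $\mathcal W$. It also gives $V_{k+1}\ge V_k$ on all of $\mathcal W$.

On any $2m$-dimensional subspace of $\mathcal W$, it follows that $\det V_{k+1}\ge(1+c)^m\det V_k$. Every such subspace thus contains a nonzero vector with $V_K\ge(1+c)^{K/2}V_0$. Since $V_0\ge c\|w_{n_0}\|^2$, the min-max principle yields

$$s_{9m}(A_{n_K}\cdots A_{n_0+1})\ge e^{cK}. \tag{12}$$

*3) Filling and emptying the delay line.* It remains to include the factors $A_{n_0}\cdots A_1$ and $A_{N+M+\ell}\cdots A_{n_K+1}$ for the zero-padded record. Row elimination gives

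$$\det A_i=\begin{cases}\pm\alpha f_p\,x_iy_i^T,&p\ge1,\\1-\alpha f_0\,x_iy_i^T,&p=0.\end{cases}$$

For $q<i<N+M$, this quadratic polynomial in $\xi$ contains a monomial $\xi(n)\xi(n-q)$ with coefficient $\pm\alpha f_pg_q\sigma^2/M$. Its $L^2$ norm given $u^\circ$ is therefore at least $c/M$. By (16) below, w.o.p. $|\det A_i|\ge e^{-\log^2M}$ for all these $i$.

Omit the boundedly many other factors, which changes each of the two products by bounded rank. What remains of each product has $\Phi\le e^{CM}$ and determinant of modulus at least $e^{-CM\log^2M}$. Hence each full product has at most $m$ singular values below $e^{-C'\log^2M}$, for a suitable $C'$.

Together with (12), this shows that the complete state transition matrix has

$$s_{7m}\ge e^{cK-2C'\log^2M}\ge e^{cK/2}.$$

Deleting its $p$ memory rows and columns gives $\mathcal A$ and proves the lemma. ∎

## APPENDIX C
## PROOF OF LEMMA 4

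*1) The fourth-order response.* The polynomial $\mathcal A$ is even. Write it as $I+\mathcal A_2+\mathcal A_4+\cdots$ in homogeneous parts. Then

$$\mathcal A(\tau\eta)\,\mathcal A(j\tau\eta)=I+\tau^4W(\eta)+O(\tau^6),\qquad W=2\mathcal A_4-\mathcal A_2^2. \tag{13}$$

Concatenating such pairs, separated by zeros, adds their coefficients of $\tau^4$. Scaling $\eta$ multiplies $W$ by any desired complex number.

Let $S_d\mathbf 1_b=\mathbf 1_{b+d}$, taken as zero when $b+d$ is out of range. Put

$$\mathbf F_d=\sum_lf_lS_{d+l},\qquad\mathbf B_d=\sum_kg_k\mathbf F_{d-k}.$$

In (2), the sample at time $n_4$ reads tap $b$ at time $n_4+b$. Through $f_l$ and $g_k$, the sample at time $n_3$ writes the result to tap $b'=b+n_4-n_3+l-k$ at time $n_3+k+b'$. Therefore

$$\mathcal A_2(\eta)=-\alpha\sum\eta(n_3)\eta(n_4)\,\mathbf B_{n_4-n_3}.$$

A sample at time $n_2$ sees this change exactly when $n_2>n_3+k$. Iterating once more gives $W(\eta)=\sum\eta(n_1)\eta(n_2)\eta(n_3)\eta(n_4)\,\Theta(n_1,n_2,n_3,n_4)$, where

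$$\Theta=\alpha^2\,\mathbf B_{n_2-n_1}\sum_kg_k\,\mathrm{sgn}(n_2-n_3-k-\tfrac12)\,\mathbf F_{n_4-n_3-k}.$$

When $|n_2-n_3|>q$, this reduces to $\pm\alpha^2\mathbf B_{n_2-n_1}\mathbf B_{n_4-n_3}$.

*2) Isolating individual taps.* Let $\Xi(s,n,n',t)$ be the sum of $\Theta$ over the 24 orderings of its arguments. We consider $|s-t|\ge\ell/2$ and $n,n'\ge\max\{s,t\}+\ell/2$. Let $\nabla=(1-R_1)(1-R_2)(1-R_3)$, where the $R_k$ shift the arguments as follows:

$$R_1:(n',t)\mapsto(n'-1,t-1),\qquad R_2:(n,t)\mapsto(n+1,t+1),\qquad R_3:(n,n')\mapsto(n+1,n'+1).$$

For $n-n'>q$, $\Xi$ equals a fixed signed sum $\Xi_0$ of products $\alpha^2\mathbf B\mathbf B$. Each product splits the four arguments into two pairs and depends only on the difference within each pair. Each of the three possible pairings is invariant under one of the $R_k$, so $\nabla\Xi_0=0$ identically. Thus $\nabla\Xi=0$ for $n-n'>q$. By the same reasoning, $\nabla\Xi=0$ for $n'-n>q+2$.

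At $n-n'=q$, the only signs that differ from those in $\Xi_0$ have $(n_2,n_3)=(n,n')$ and $k=q$. Hence

$$\Xi-\Xi_0=-2\alpha^2g_q\,(\mathbf B_{n-s}\mathbf F_{t-n}+\mathbf B_{n-t}\mathbf F_{s-n}).$$

The shifts $R_1$ and $R_2$ lead into the region where this difference vanishes, so only $1-R_3$ acts on it. Using $S_{b'}S_{-b}-S_{b'+1}S_{-b-1}=\mathbf 1_{b'}\mathbf 1_b^T$, we obtain

$$\nabla\Xi(s,n,n-q,t)=-2\alpha^2g_q\,(\beta_{n-s}\gamma_{n-t}^T+\beta_{n-t}\gamma_{n-s}^T) \tag{14}$$

whenever $n-s$ and $n-t$ are interior.

Let $J_0$ be a set of interior taps at mutual distances at least $\ell$. Suppose that $|d|\ge\ell$ and that $J_0+d$ is interior. Take $s=-d$ and $t=0$, and sum $\nabla\Xi$ over $n\in J_0$ and $n'\in J_0-q$. Only the terms with $n'=n-q$ survive. By (14), the sum is $-2\alpha^2g_q$ times

$$\sum_{b\in J_0}(\beta_{b+d}\gamma_b^T+\beta_b\gamma_{b+d}^T). \tag{15}$$

The same sum consists of eight values of the four-linear form with kernel $\Xi$, evaluated at indicator sequences. By polarization, (15) is thus a sum of boundedly many values of $W$, at inputs of bounded amplitude and length at most $3M$. Splitting $J_0$ into residue classes modulo $\ell$ removes the spacing requirement.

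*3) Choosing the taps.* By the Cauchy–Binet formula, some set $J$ of $m$ interior taps satisfies

$$|\det(\Gamma Y)_J|\ge2^{-M}\|\Lambda^m(\Gamma Y)\|,$$

where the subscript selects rows. Let $E'$ consist of the vectors in $E$ orthogonal to the columns of $Y$ and to all $\beta_b$ with $b\in J$. Then $\dim E'\ge3m$.

The matrix with columns $P_{E'}\beta_b$ therefore has at least $2m$ singular values above $c$. By Cauchy–Binet again, some set $\Omega$ of $2m$ of these columns spans a volume of at least $e^{-CM}$. The columns have bounded norm, so every $m$ of the columns in $\Omega$ also span a volume of at least $e^{-CM}$.

We construct an injection $\pi:J\to\Omega$ that uses only $O(\log M)$ different displacements $\pi(b)-b$, all of modulus at least $\ell$. Suppose that $J'\subset J$ is still unmatched. At least $m$ elements of $\Omega$ are unused, so there are at least $|J'|(m-2\ell)$ admissible pairs. There are fewer than $2M$ possible displacements, so one of them matches at least $c|J'|$ further taps. Repeating this step $O(\log M)$ times completes $\pi$.

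*4) Conclusion.* By (13) and (15), there is an input $\eta$, of length $O(M\log M)$ and bounded amplitude, with

$$\mathcal A(\tau\eta)=I+\tau^4Z+O(\tau^6),\qquad Z=\sum_{b\in J}(\beta_{\pi(b)}\gamma_b^T+\beta_b\gamma_{\pi(b)}^T).$$

Let the columns of $H$ be an orthonormal basis for the span of $\{P_{E'}\beta_{\pi(b)}:b\in J\}$. Then $H^*Y=0$, and $H^*\beta_b=0$ for $b\in J$. The coefficient of $\tau^{4m}$ in the polynomial $\det(H^*\mathcal A(\tau\eta)Y)$ is consequently

$$\det(H^*ZY)=\det\big[H^*\beta_{\pi(b)}\big]_{b\in J}\,\det(\Gamma Y)_J .$$

Its modulus is at least $e^{-CM}\|\Lambda^m(\Gamma Y)\|$. By Cauchy's coefficient bound, the polynomial is at least this large at some $\tau$ with $|\tau|=1$. Since the columns of $H$ are orthonormal and lie in $E$, the input $\tau\eta$ proves the lemma. ∎

## APPENDIX D
## PROOF OF LEMMA 5

Pairing $P$ with the leading singular vectors of $P(\zeta)$ reduces the claim to a scalar polynomial. Taking the real or the imaginary parts of its coefficients reduces it to a real polynomial, at the cost of a factor of two.

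The Hermite polynomials satisfy

$$|\mathrm{He}_k(z)|=|\mathrm E(z+j\xi_1)^k|\le(|z|+\sqrt k)^k .$$

There are at most $(n+1)^d$ multi-indices of degree at most $d$. Expanding $P$ in the orthonormal Hermite basis therefore gives

$$|P(\zeta)|\le(n+1)^{d/2}(\|\zeta\|+\sqrt d)^d\,\|P\|_{L^2}.$$

The Carbery–Wright inequality [14, Th. 8] states that a real polynomial of degree at most $d$ in a standard Gaussian vector satisfies

$$\Pr\{|P(\xi)|\le t\|P\|_{L^2}\}\le Cd\,t^{1/d},\qquad t>0, \tag{16}$$

with $C$ absolute. Hence $\log|P(\zeta)|-\log|P(\xi)|$ exceeds $Cd\log(2+n+d+\|\zeta\|)+dy$ with probability at most $e^{-y}$. Integrating this tail proves the lemma. ∎
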